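\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\Dv}{\boldsymbol{\Delta}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rol}{\mathcal{R}_{\mathrm{ol}}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Jc}{\mathcal{J}}

\title{How Much Can Feedback Help? Age of Information under Unequal Link Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a source broadcasts status updates to $M$ destinations whose links have different capacities. Updates arrive as a Bernoulli process and consist of $K\geq2$ symbols. One symbol is sent per slot, and erasures are i.i.d.\ over time but may be correlated across destinations. A fast destination wants the source to switch to new updates, while a slow one wants it to skip them. We study the region of average Age of Information (AoI) vectors that can be reached with full feedback, an unlimited buffer and arbitrary coding across updates, when decoding is error-free and decoding times do not depend on the contents. We prove that this region lies between two multiples of one explicit set. The inner one is reached by open-loop schedules, which use neither feedback nor coding across updates. The ratio of the two multiples is at most an absolute constant whenever $K\geq2\log^*M$. We then show that for fixed $K$ and large $M$, the largest gain over open-loop schedules, among all erasure laws, has the exact order $K\log^{(K-1)}M$, where the logarithm is iterated $K-1$ times. The gain is unbounded even for independent erasures.
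\end{abstract}

\section{Introduction}
A sensor, a vehicle or a satellite often reports its status to many monitors at once, and some of them hear it far better than others. The freshness at a monitor is measured by the Age of Information (AoI), which is the time elapsed since the newest update it holds was generated~\cite{KYG}. When an update needs several slots to cross a link, the monitors disagree about what should be sent next. Those that have decoded the current update want a new one, and the others want the current one to be finished.

For a single destination this choice has been studied in depth. Wang, Feng and Yang~\cite{WFY18,WFY19} consider a bufferless source whose updates arrive at random and take $d\geq2$ slots to send. They prove that the best rule for skipping a new arrival or switching to it has multiple thresholds. Preemption with random service times is treated in~\cite{LIU,LUA}. Multi-symbol updates over an erasure link are studied in~\cite{YNSZ,FYrateless,NTN,JZW}, and~\cite{YNSZ} also evaluates two schemes for several monitors with a common erasure rate.

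Much less is known for destinations with unequal capacities. Coding across separate streams of single-packet updates is shown to reduce the AoI in~\cite{CB}. The closest work is by Feng and Yang~\cite{FYadaptive}, who broadcast $K$-symbol updates to two users with feedback. Their adaptive code lowers the weak user's AoI from exponential in $K$, under a greedy scheme, to linear in $K$, at no cost to the strong user. They name the AoI region over all codes as the goal, and leave both that question and the case of $M$ users open. To our knowledge, no outer bound that captures the conflict between the users has been published.

In this paper, we give an approximate answer for any number of destinations. We allow full feedback, an unlimited buffer and nonlinear coding across updates. We assume that erasures are i.i.d.\ over time, and that updates are decoded without error at times that do not depend on their contents. Let $d_i$ be the mean time that destination $i$ needs to collect $K$ symbols, and let $\Delta_i$ be its average AoI. The region is governed by one number, the area of the union of the rectangles $[0,d_i]\times[0,1/\Delta_i]$. We prove the following.
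\begin{itemize}
\item If $K\geq2\log^*M$, this area and the arrival rate determine the region up to an absolute constant factor (Theorem~\ref{thm:region}). In this range, feedback and coding across updates together gain only a constant factor over open-loop scheduling. The condition holds, for example, when $K\geq10$ and $M\leq2^{65536}$.
\item For every fixed $K\geq2$ and large $M$, the largest gain over all erasure laws is $\Theta(K\log^{(K-1)}M)$, with absolute implied constants (Theorem~\ref{thm:nested}). Its order is $\log M$ for two-symbol updates, $\log\log M$ for three-symbol updates, and so on.
\item For every fixed $K\geq2$, the gain is unbounded even with independent erasures (Theorem~\ref{thm:indep}).
\item Bufferless skip-or-switch policies lose a factor that is polynomial in the capacity ratio, even with feedback and two destinations (Theorem~\ref{thm:bufferless}).
\end{itemize}

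The area has the form of the rate constraint in priority encoding transmission~\cite{PET}. When the messages of each user are fixed in advance, bounds of this kind are proved under feedback by letting each user see the outputs of the weaker ones~\cite{OL,Wang12,GBF}, and we borrow that step. The new difficulty is that the source may decide which updates to finish after it has seen the erasures. Our second and third results show that this freedom really does break the usual bound. To control it, we follow the updates about which a user has gathered at least $\theta$ symbols' worth of information, and we raise $\theta$ by slightly more than one at a time. Each step costs one logarithm. The tools are parametric submodular minimization and its monotonicity~\cite{Topkis,Fujishige}. The inner bound is elementary. It shares the slots among dyadic scales, in the spirit of~\cite{LSZ}.

\section{System Model and Problem Formulation}\label{sec:model}
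Time is divided into slots $t=1,2,\ldots$. In each slot, independently, an update arrives with probability $p\in(0,1]$. The update that arrives in slot $t$ has time stamp $t$ and content $U_t$. A content is a list of $K\geq2$ symbols, and a symbol is a bit string of some fixed length. Contents are independent and uniform. We measure entropy in symbols, so that $H(U_t)=K$.

In slot $t$ the source broadcasts one symbol $X_t$. Destination $i\in\{1,\ldots,M\}$ receives it if $E_i(t)=1$, and sees an erasure if $E_i(t)=0$. The vectors $E(t)$ are i.i.d.\ over time, with an arbitrary joint law. Link $i$ has capacity $c_i:=\Eb[E_i(t)]$, where $c_1\geq\cdots\geq c_M>0$, and we put $d_i:=K/c_i$. The link of~\cite{WFY18} is the case $M=1$, $c_1=1$, $K=d$.

Let $\omega_t$ consist of the arrival times up to $t$, the feedback $E(1),\ldots,E(t-1)$, and a random seed. Arrival times, contents, erasures and the seed are mutually independent. A \emph{policy} chooses $X_t$ as an arbitrary function of $\omega_t$ and of the contents that have arrived so far. An idle source sends a fixed symbol. We do not charge for headers, so the destinations know $\omega_t$.

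An update is \emph{delivered} to a destination once, for the realized arrival times, erasures and seed, its content is a function of the symbols received there. Decoding is thus error-free, and decoding times do not depend on the contents. For linear codes this is the usual rank condition. By fixing all other contents, we see that a delivery needs at least $K$ received symbols that depend on the update.

Let $u_i(t)$ be the largest stamp delivered to $i$ before slot $t$, or $0$ if there is none. The average AoI at destination $i$ is
\begin{equation}
\Delta_i:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Eb[t-u_i(t)].
\end{equation}
The \emph{age region} $\Rc$ is the set of $\av\in(0,\infty]^M$ for which some policy has $\Delta_i\leq a_i$ for all $i$. We use $1/\infty=0$.

\begin{Definition}[Open-Loop Schedule]
A policy is an open-loop schedule if it ignores the feedback and each transmitted symbol depends on at most one content. The age region of these policies is denoted by $\Rol$.
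\end{Definition}

\begin{Definition}[Gain]
The gain of a system is $\inf\{\gamma:\gamma\Rc\subseteq\Rol\}$. Its supremum over all $p$ and all erasure laws is denoted by $G(K,M)$.
\end{Definition}

Our objective is to describe $\Rc$ and to find the order of $G(K,M)$. Logarithms are to base two. We write $\lg x:=\max\{1,\log x\}$, $\log^{(0)}x:=x$ and $\log^{(r)}x:=\lg(\log^{(r-1)}x)$. The least $r\geq1$ with $\log^{(r)}x=1$ is denoted by $\log^*x$.

\section{Structure of the Age Region}\label{sec:region}
\begin{Definition}[Load]
The load of $\av$ is the area of the union of the rectangles $[0,d_i]\times[0,1/a_i]$. With $d_0:=0$, it equals
\begin{equation}
\Lambda(\av):=\sum_{i=1}^M\frac{d_i-d_{i-1}}{\min_{j\geq i}a_j}.
\end{equation}
We let $\Lc:=\{\av:\Lambda(\av)\leq1\text{ and }a_i\geq1/p\text{ for all }i\}$.
\end{Definition}

We say that destination $i$ is in \emph{class} $g\in\{0,1,\ldots\}$ if $2^{-g-1}<c_i\leq2^{-g}$, that is, if $K2^g\leq d_i<K2^{g+1}$. Let $n\leq M$ be the number of nonempty classes. Let $N_i(T)$ be the number of updates delivered to $i$ by the end of slot $T$.

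\begin{Lemma}\label{lem:basic}
Under every policy, $\Delta_i\geq\max\{1/p,d_i\}$ and
\begin{equation}\label{eq:rate}
\liminf_{T\to\infty}\frac{\Eb[N_i(T)]}{T}\geq\frac1{2\Delta_i}.
\end{equation}
\end{Lemma}
\begin{Proof}
The stamp $u_i(t)$ is at most the last arrival time before $t$. It is also at most the slot of the $K$th most recent reception at $i$. The mean distances from $t$ to these two slots tend to $1/p$ and $d_i$.

The slots $1,\ldots,T$ split into at most $N_i(T)+1$ intervals on which $u_i$ is constant. An interval of length $x$ contributes at least $x^2/2$ to the total age. By the Cauchy--Schwarz and Jensen inequalities, the expected total age is at least $T^2/(2\Eb[N_i(T)]+2)$. This gives (\ref{eq:rate}).
\end{Proof}

\subsection{Inner bound}
A \emph{coded symbol} of an update is the bitwise sum of a uniformly random subset of its $K$ symbols. When $j$ dimensions are missing, a coded symbol raises the rank with probability $1-2^{-j}$. Hence the mean number of coded symbols needed for decoding is less than $K+2\leq2K$, and $K$ of them suffice with probability $\prod_{j=1}^K(1-2^{-j})>1/4$.

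\begin{Lemma}\label{lem:period}
Cut time into periods of $P$ slots. Suppose each period has a success event, on which the newest update at its first slot, if any, is delivered to $i$ by its end. If these events have probability at least $q$, and are independent of each other and of the arrivals, then $\Delta_i\leq P(1+1/q)+1/p-1$.
\end{Lemma}
\begin{Proof}
Look back from slot $t$ to the last finished period that succeeded, or to time $0$ if there is none. The mean distance to the start of that period is at most $P+P/q$. At that start, the mean age of the newest update is at most $1/p-1$.
\end{Proof}

\begin{Theorem}\label{thm:inner}
If $\Lambda(\av)\leq1$, some open-loop schedule has $\Delta_i\leq50a_i+1/p$ for all $i$.
\end{Theorem}
\begin{Proof}
Let $\bar a_g$ be the smallest $a_i$ in class $g$. We ignore classes that are empty or have $\bar a_g=\infty$. The strips $(K2^{g-1},K2^g]\times[0,1/\bar a_g]$ are disjoint and lie in the union that defines the load. Therefore $\sum_gK2^g/\bar a_g\leq2$. Also $a_i\geq d_i\geq2$ for all $i$.

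Give class $g$ the period $P_g:=\lceil16\bar a_g\rceil$. At the start of each of its periods, the class takes the newest update and requests $m_g:=8K2^g$ coded symbols of it. Then $\sum_gm_g/P_g\leq1$. Under this condition, earliest-deadline-first scheduling completes every periodic request within its period~\cite{LL}. All parameters are integers, so it preempts only at slot boundaries.

A destination in class $g$ needs on average fewer than $2K/c_i<m_g/2$ transmissions to collect $K$ independent combinations. By Markov's inequality, each period succeeds with probability at least $1/2$. Lemma~\ref{lem:period} gives $\Delta_i\leq3P_g+1/p\leq50a_i+1/p$.
\end{Proof}

\subsection{Outer bound}
Fix a policy and a horizon $T$. In this subsection, entropies are taken over the contents only, with the arrival times, erasures and seed held fixed. They are therefore random variables, and $\Eb$ averages over what was held fixed. Let $\Jc$ be the set of arrival slots up to $T$, and write $U_S:=(U_j)_{j\in S}$ for $S\subseteq\Jc$.

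For a function $Z$ of the contents and a real $\theta>0$, define
\begin{equation}
\varphi_\theta(Z):=\min_{S\subseteq\Jc}\psi(S),\qquad\psi(S):=H(Z|U_S)+\theta|S|.
\end{equation}
This is the cost of describing $Z$ when whole updates can be bought at price $\theta$. Since $\psi(S)=H(Z,U_S)-(K-\theta)|S|$, the function $\psi$ is submodular. If $S$ is a minimizer, submodularity gives, for every $S'$,
\begin{equation}\label{eq:lattice}
\psi(S\cup S')\leq\psi(S'),\qquad\psi(S\cap S')\leq\psi(S').
\end{equation}
In particular, the union of all minimizers is a minimizer. We denote it by $S_\theta(Z)$.

\begin{Lemma}\label{lem:phi}
Let $Z$ and $X$ be functions of the contents, where $X$ is a single symbol. Let $\theta,\beta>0$.
\begin{itemize}
\item[(a)] $\theta|S_\theta(Z)|\leq\varphi_\theta(Z)\leq H(Z)$.
\item[(b)] $\varphi_\beta(Z)-\varphi_\theta(Z)\geq(\beta-\theta)|S_\beta(Z)|$.
\item[(c)] If $I(U_j;Z)\geq\theta$, then $j\in S_\theta(Z)$.
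\item[(d)] $S_\theta(Z)\subseteq S_\theta(Z,X)$.
\item[(e)] $\varphi_{\theta+1}(Z,X)-\varphi_{\theta+1}(Z)\geq H(X|Z,U_{S_\theta(Z)})$.
\end{itemize}
\end{Lemma}
\begin{Proof}
Write $S=S_\theta(Z)$. For (a), note that $\theta|S|\leq\psi(S)\leq\psi(\emptyset)$. For (b), evaluate $\psi$ at $S_\beta(Z)$.

For (c), suppose $j\notin S$. The contents are independent, so $I(U_j;Z|U_S)\geq I(U_j;Z)\geq\theta$. Then $\psi(S\cup\{j\})\leq\psi(S)$, which contradicts the maximality of $S$.

For (d), the objective for $(Z,X)$ at a set $S'$ is $\psi(S')+H(X|Z,U_{S'})$. Neither term increases when $S'$ is replaced by $S\cup S'$, by (\ref{eq:lattice}) and because conditioning reduces entropy. So the largest minimizer contains $S$.

For (e), we must show that for every $S'$,
\[
\psi(S')+|S'|+H(X|Z,U_{S'})\geq\varphi_{\theta+1}(Z)+H(X|Z,U_S).
\]
If $S'\subseteq S$, this follows from $\psi(S')+|S'|\geq\varphi_{\theta+1}(Z)$ and $H(X|Z,U_{S'})\geq H(X|Z,U_S)$. Otherwise $|S'|\geq|S\cap S'|+1$, and (\ref{eq:lattice}) gives
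\[
\psi(S')+|S'|\geq\psi(S\cap S')+|S\cap S'|+1\geq\varphi_{\theta+1}(Z)+1.
\]
This suffices because $H(X)\leq1$.
\end{Proof}

From each nonempty class, select a destination with the smallest average AoI. Until the end of the proof of Theorem~\ref{thm:outer}, we label the selected destinations $1,\ldots,n$, with classes $g_1<\cdots<g_n$. Let $e_i(t):=\max_{i\leq j\leq n}E_j(t)$ and $b_i:=\Eb[e_i(t)]$. Then
\begin{equation}\label{eq:b}
2^{-g_i-1}<b_i\leq2^{1-g_i},\qquad b_{i+k}/b_i\leq2^{2-k}.
\end{equation}
Let $Z_i^t$ be the list of symbols $X_s$ with $s\leq t$ and $e_i(s)=1$. It contains everything received by $i$, and it contains $Z_j^t$ for $j>i$. Define
\[
F_i(\theta):=\frac{\Eb[\varphi_\theta(Z_i^T)]}{b_iT},\qquad
\sigma_i(\theta):=\frac{\Eb|S_\theta(Z_i^T)|}{b_iT},
\]
and $\sigma(\theta):=\sum_{i=1}^n\sigma_i(\theta)$. By Lemma~\ref{lem:phi}(a), $0\leq F_i(\theta)\leq1$ and $\sigma(\theta)\leq n/\theta$.

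\begin{Lemma}\label{lem:key}
For all $\alpha>0$, $\beta>\alpha+1$ and integers $k\geq1$,
\begin{equation}\label{eq:key}
(\beta-\alpha-1)\,\sigma(\beta)\leq k+2^{2-k}\beta\,\sigma(\alpha).
\end{equation}
\end{Lemma}
\begin{Proof}
Fix $i<j$. Put $S^t:=S_\alpha(Z_j^t)$ and
\[
h_t:=H(X_t\,|\,Z_j^{t-1},U_{S^{t-1}}).
\]
The number $h_t$ is determined by the arrival times, the seed and the erasures before slot $t$. It is therefore independent of $E(t)$.

We apply Lemma~\ref{lem:phi}(e) in each slot with $e_j(t)=1$ and add the results. This gives $\varphi_{\alpha+1}(Z_j^T)\geq\sum_te_j(t)h_t$, and so
\begin{equation}\label{eq:weak}
F_j(\alpha+1)\geq\frac1T\sum_{t=1}^T\Eb[h_t].
\end{equation}
Next, $S^{t-1}\subseteq S^T$ by Lemma~\ref{lem:phi}(d), and $Z_i^{t-1}$ contains $Z_j^{t-1}$. The chain rule gives
\begin{align*}
H(Z_i^T|U_{S^T})&=\sum_{t=1}^Te_i(t)H(X_t|Z_i^{t-1},U_{S^T})\\
&\leq\sum_{t=1}^Te_i(t)h_t.
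\end{align*}
Hence $\varphi_\beta(Z_i^T)\leq\sum_te_i(t)h_t+\beta|S^T|$. Taking expectations and using (\ref{eq:weak}), we obtain
\begin{equation}\label{eq:pair}
F_i(\beta)\leq F_j(\alpha+1)+\beta\frac{b_j}{b_i}\sigma_j(\alpha).
\end{equation}
Use (\ref{eq:pair}) with $j=i+k$ for $i\leq n-k$. Use $F_i(\beta)\leq1$ for the other indices, of which there are at most $k$. By (\ref{eq:b}),
\[
\sum_{i=1}^n\big[F_i(\beta)-F_i(\alpha+1)\big]\leq k+2^{2-k}\beta\,\sigma(\alpha).
\]
The left side is at least $(\beta-\alpha-1)\sigma(\beta)$ by Lemma~\ref{lem:phi}(b).
\end{Proof}

\begin{Theorem}\label{thm:outer}
Let $r\in\{1,\ldots,K-1\}$ and $\kappa:=K/(K-r)$. Under every policy, the vector $\Dv$ of average ages satisfies
\begin{equation}\label{eq:outer}
\Lambda(\Dv)\leq\Gamma_r:=32\kappa\big(\log^{(r)}n+6\log(4\kappa)\big).
\end{equation}
\end{Theorem}
\begin{Proof}
For $0\leq j\leq r$, let $w_j:=\kappa2^{r-j+2}$. Define the prices $\alpha_0:=K/w_0$ and $\alpha_j:=\alpha_{j-1}+1+K/w_j$. Then
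\begin{equation}\label{eq:price}
\alpha_r<r+\frac{K-r}{2}\leq K-\frac12.
\end{equation}
Put $Y_j:=K\sigma(\alpha_j)$, so that $Y_0\leq w_0n$. Apply Lemma~\ref{lem:key} with $\alpha=\alpha_{j-1}$, $\beta=\alpha_j$ and $k=\lceil\lg Y_{j-1}\rceil+1$. The last term in (\ref{eq:key}) is then at most $2$, and we get
\begin{equation}\label{eq:recursion}
Y_j\leq w_j(\lg Y_{j-1}+4).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
Y_j\leq w_j\big(\log^{(j)}n+6\log w_j\big).
\end{equation}
This holds for $j=0$. Assume it for $j-1$, and let $v:=\log w_j\geq2$. Since $w_{j-1}=2w_j$ and $\log^{(j-1)}n\geq1$, we have $Y_{j-1}\leq2w_j(6v+7)\log^{(j-1)}n$. Thus
\[
\lg Y_{j-1}+4\leq\log^{(j)}n+v+5+\log(6v+7).
\]
For $v\geq2$ we have $v+5+\log(6v+7)\leq6v$. Together with (\ref{eq:recursion}), this proves (\ref{eq:claim}). The bound does not depend on $T$.

By (\ref{eq:price}) and Lemma~\ref{lem:phi}(c), every update delivered to $i$ belongs to $S_{\alpha_r}(Z_i^T)$. Therefore $\sum_{i=1}^nK\Eb[N_i(T)]/(b_iT)\leq Y_r$. All rectangles of class $g_i$ lie in $[0,K2^{g_i+1}]\times[0,1/\Delta_i]$. Using (\ref{eq:b}) and then (\ref{eq:rate}),
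\[
\Lambda(\Dv)\leq\sum_{i=1}^n\frac{4K}{b_i\Delta_i}
\leq8\liminf_{T\to\infty}\sum_{i=1}^n\frac{K\Eb[N_i(T)]}{b_iT}.
\]
Since $w_r=4\kappa$, (\ref{eq:claim}) now gives (\ref{eq:outer}).
\end{Proof}

\textbf{Remark:} The proof uses exact decoding only through Lemma~\ref{lem:phi}(c). By (\ref{eq:price}), Theorem~\ref{thm:outer} still holds if an update counts as delivered as soon as its conditional entropy is at most half a symbol.

\begin{Theorem}\label{thm:region}
For all $K\geq2$, $M$, $p$ and erasure laws, and all $r\in\{1,\ldots,K-1\}$,
\begin{equation}
51\,\Lc\ \subseteq\ \Rol\ \subseteq\ \Rc\ \subseteq\ \Gamma_r^{-1}\Lc.
\end{equation}
In particular, the gain is at most $51\Gamma_r$. If $K\geq2\log^*M$, then $\Gamma_r\leq1216$ for $r=\log^*M$.
\end{Theorem}
\begin{Proof}
The first inclusion follows from Theorem~\ref{thm:inner}. If $\av\in\Rc$, then $\Lambda(\Gamma_r\av)\leq1$ by Theorem~\ref{thm:outer}, and $\Gamma_ra_i\geq1/p$ by Lemma~\ref{lem:basic}. For the last claim, $\kappa\leq2$ and $\log^{(r)}n=1$.
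\end{Proof}

\section{Feedback based Scheduling}\label{sec:feedback}
We now show that the iterated logarithm in Theorem~\ref{thm:outer} is needed. In the next two subsections, $p=1$ and $c_i=2^{-i}$ for $i=1,\ldots,M$. The following lemma reduces a lower bound on the gain to the construction of one policy.

\begin{Lemma}\label{lem:open}
If $c_i=2^{-i}$ and some policy has $\sum_id_i/\Delta_i\geq V$, then the gain is at least $V/12$.
\end{Lemma}
\begin{Proof}
It suffices to show that every open-loop schedule has $\sum_id_i/\Delta_i\leq12$. Condition on the arrival times and the seed, and consider an update that is given $m$ of the first $T$ slots. Destination $i$ receives a binomial number $\xi$ of these symbols. The probability of delivery is at most
\[
\frac{\Eb[\xi(\xi-1)]}{K(K-1)}\leq\frac{2m^2}{d_i^2}.
\]
The $d_i$ double at each step, so $\sum_i\min\{d_i,2m^2/d_i\}\leq4\sqrt2\,m\leq6m$. Summing over updates gives $\sum_id_i\Eb[N_i(T)]\leq6T$. Now apply (\ref{eq:rate}).
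\end{Proof}

\subsection{Nested erasures}
Erasures are \emph{nested} if $E_1(t)\geq\cdots\geq E_M(t)$. The idea of the policy is as follows. The first symbol of a fresh update is useful to every destination. Feedback then identifies updates whose first symbol has reached a whole group of destinations, and the second symbols of these updates are useful to the whole group. The groups shrink by one logarithm with each symbol.

\begin{Theorem}\label{thm:nested}
For every $K\geq2$ there is an $M_0(K)$ such that, for all $M\geq M_0(K)$,
\begin{equation}
\frac{1}{156}\leq\frac{G(K,M)}{K\log^{(K-1)}M}\leq1700.
\end{equation}
The lower bound is reached with nested erasures and uncoded transmission.
\end{Theorem}
\begin{Proof}
The upper bound is Theorem~\ref{thm:region} with $r=K-1$.

For the lower bound, let $L_1:=M$ and $L_k:=\lceil\frac12\log L_{k-1}\rceil$ for $2\leq k\leq K$. As $M\to\infty$, every $L_k$ tends to infinity and $L_K\sim\frac12\log^{(K-1)}M$. For each $k$, partition the destinations into $\lceil M/L_k\rceil$ intervals of at most $L_k$ consecutive indices. Let $q_K:=1/2$, and let $q_k:=1/(2K-2)$ for $k<K$.

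In each slot, independently, the source draws a stage $k$ with probability $q_k$, and then a uniformly random interval $I$ of the $k$th partition. Each pair $(k,I)$ has probability $f_k\geq q_kL_k/(2M)$. The source sends symbol $k$ of the newest update whose first $k-1$ symbols have been received by destination $\max I$. It idles if there is no such update.

Let $u_{i,k}(t)$ be the largest stamp whose first $k$ symbols were received by $i$ before slot $t$, or $0$ if there is none. Put $u_{i,0}(t):=t$, and note that $u_{i,K}=u_i$. Define
\[
x_k:=\sup_{i,t}\ c_i\,\Eb[t-u_{i,k}(t)],
\]
so that $x_0=0$.

Fix $k\geq1$, $i$ and $t$, and let $I$ be the interval of the $k$th partition that contains $i$. Let $s$ be the last slot before $t$ in which $(k,I)$ was drawn and $E_i(s)=1$, or $s=0$ if there is none. Then $\Eb[t-s]\leq1/(f_kc_i)$. Destination $i$ has received everything that $\max I$ has received. So if $s\geq1$,
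\[
u_{i,k}(t)\geq u_{\max I,k-1}(s).
\]
The event $\{s=s_0\}$ depends only on the draws and erasures in slots $s_0,\ldots,t-1$, whereas $u_{\max I,k-1}(s_0)$ depends only on earlier slots. Since $c_i/c_{\max I}\leq2^{L_k-1}$, it follows that
\begin{equation}\label{eq:stage}
x_k\leq\frac{2M}{q_kL_k}+2^{L_k-1}x_{k-1}.
\end{equation}

We claim that $x_k\leq3M/(q_kL_k)$ for large $M$. This is clear for $k=1$. If it holds for $k-1$, then $2^{L_k-1}\leq\sqrt{L_{k-1}}$ bounds the last term of (\ref{eq:stage}) by $3M/(q_{k-1}\sqrt{L_{k-1}})$. This is $o(M/L_k)$, which proves the claim.

Hence $c_i\Delta_i\leq6M/L_K$ for all $i$. For large $M$,
\[
\sum_{i=1}^M\frac{d_i}{\Delta_i}\geq\frac{KL_K}{6}\geq\frac{K\log^{(K-1)}M}{13}.
\]
Lemma~\ref{lem:open} completes the proof.
\end{Proof}

\textbf{Remark:} Nested erasures form a physically degraded broadcast channel, whose capacity region is not enlarged by feedback~\cite{ElGamal,Wang12}. The gain comes from choosing which updates to finish.

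\subsection{Independent erasures}
Now let the $E_i(t)$ be independent across destinations. One symbol rarely reaches several weak destinations, so a group must be assembled one member at a time.

\begin{Definition}[Trial]
A $(k,a)$-trial sends coded symbols of one update and decides when to stop from the erasures alone. When it stops, it either fails or names a set $W$ of $a$ destinations, each of which has received at least $k$ of the symbols. We write $m$ for its number of transmissions. Its yield is $y:=2^{\min W}$, or $y:=0$ if it fails.
\end{Definition}

\begin{Lemma}\label{lem:trial}
Fix $C\geq1$. For all integers $k\geq0$, $a\geq1$ and every real $v>0$, there are an integer $L\geq1$ and reals $Q\geq1$, $v'>0$ with the following property. For every integer $h\geq L+2$, there is a $(k,a)$-trial that involves only destinations $h-L,\ldots,h-1$ and satisfies
\begin{equation}\label{eq:trial}
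m\leq Q2^h,\qquad\Eb[vy-Cm]\geq v'2^h.
\end{equation}
\end{Lemma}
\begin{Proof}
We use induction on $k$ and, for each $k$, induction on $a$. For $k=0$, send nothing and name $h-a,\ldots,h-1$. This gives $v'=v2^{-a}$.

\emph{The case $(k+1,1,v)$.} First run the trial for $(k,\lceil2(C+1)/v\rceil,1/4)$. If it names $W$, send $m':=2^{\min W}/4$ more symbols. This is an integer, because $\min W\geq2$. If these symbols produce exactly one reception within $W$, name the destination that had it. In every other case, fail.

Given $W$, the expected number of these receptions is at most $1/2$. By independence and the union bound, each $i\in W$ is named with probability at least $m'2^{-i}/2$. The conditional mean of $vy-Cm'$ is therefore at least
\[
m'\big(v|W|/2-C\big)\geq m'=\tfrac14\,2^{\min W}.
\]
So (\ref{eq:trial}) for the first trial implies (\ref{eq:trial}) for the new one, with the same $L$ and $v'$ and with $Q$ increased by one.

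\emph{The case $(k+1,a+1,v)$.} Let $(L'',Q'',v'')$ be the constants for $(k+1,a,v)$. Let $(L',Q',v')$ be the constants for $(k+1,1,v'')$. Put $L:=L'+L''$ and $Q:=Q'+Q''$. Run the trial for $(k+1,1,v'')$. If it names $i$, then $i\geq L''+2$, and we run the trial for $(k+1,a,v)$ with $i$ in place of $h$. If that names $W$, we name $W\cup\{i\}$, which has the same minimum as $W$. Given $i$, the second trial contributes at least $v''2^i$ to the mean in (\ref{eq:trial}). The total is therefore at least $v'2^h$.
\end{Proof}

\begin{Theorem}\label{thm:indep}
Fix $K\geq2$. With $p=1$, $c_i=2^{-i}$ and independent erasures, the gain tends to infinity as $M\to\infty$.
\end{Theorem}
\begin{Proof}
Fix $C\geq1$, and take $L,Q,v'$ from Lemma~\ref{lem:trial} for $(k,a,v)=(K,1,1)$. Let $B:=\lceil CQ/v'\rceil$ and $M\geq BL+1$. For $j=1,\ldots,B$, let $h_j:=jL+2$, and let block $j$ consist of destinations $h_j-L,\ldots,h_j-1$. Let $\pi_i$ be the probability that the trial of this block names $i$. Its mean yield is $\rho_j:=\sum_i2^i\pi_i$. By (\ref{eq:trial}), its mean length is at most $\rho_j/C$, and $\rho_j\geq v'2^{h_j}$.

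Let $P_j$ be the power of two in $[4B\rho_j/C,\,8B\rho_j/C)$. Then $P_j\geq2Q2^{h_j}$. Block $j$ starts a trial on the newest update every $P_j$ slots, beginning in slot $1$, and abandons it if it is unfinished when the period ends. Each slot goes to the unfinished trial with the shortest period, with ties broken by block index.

A slot is assigned before its erasures are drawn. We may therefore give each trial its own independent sequence of erasure vectors and code coefficients, without changing the law of the system.

A period of block $j$ consists of whole periods of each block of higher priority. Each of those blocks uses on average at most a fraction $1/(4B)$ of the slots. By Markov's inequality, with probability at least $1/2$ they leave at least $P_j/2\geq Q2^{h_j}$ slots free, which is enough to finish the trial. This event is independent of the trial's own sequence. If the trial names $i$, the first $K$ symbols that $i$ received in it have full rank with probability more than $1/4$, because the trial does not look at the coefficients.

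Each period thus succeeds for $i$ with probability at least $\pi_i/8$, independently across periods. Lemma~\ref{lem:period} gives $\Delta_i\leq16P_j/\pi_i$. Hence
\[
\sum_{i=1}^M\frac{d_i}{\Delta_i}\geq\sum_{j=1}^B\frac{K\rho_j}{16P_j}\geq\frac{KC}{128}.
\]
Since $C$ is arbitrary, Lemma~\ref{lem:open} completes the proof.
\end{Proof}

\subsection{Skip-or-switch policies}
Finally, we return to the bufferless source of~\cite{WFY18}, with general $p$ and capacities. A \emph{skip-or-switch policy} holds at most one update, and each symbol it sends depends on that content only. A new arrival either replaces the held update at once or is lost. The policy may use the feedback.

\begin{Theorem}\label{thm:bufferless}
For $M=2$, every skip-or-switch policy has
\[
\max_{i}\frac{\Delta_i}{d_i}\geq\frac1{12}\Big(\frac{c_1}{c_2}\Big)^{1/4}.
\]
For $p=1$, some open-loop schedule has $\max_i\Delta_i/d_i\leq101$.
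\end{Theorem}
\begin{Proof}
The second claim is Theorem~\ref{thm:inner} with $\av=(2d_1,2d_2)$.

For the first, let $\rho:=\max_i\Delta_i/d_i$. We may assume that it is finite, and $\rho\geq1$ by Lemma~\ref{lem:basic}. Put $x:=d_2/(44\rho)$. Call a delivery to destination $2$ \emph{quick} if, while the update is held, the $K$th reception there comes at most $x$ slots after the first. A quick delivery needs a reception that is followed by $K-1$ more within $x$ slots. The expected number of quick deliveries per slot is therefore at most
\[
c_2\Big(\frac{exc_2}{K-1}\Big)^{K-1}\leq c_2(8\rho)^{1-K}\leq\frac1{4\rho d_2}.
\]
By (\ref{eq:rate}), the other deliveries have rate at least $1/(4\rho d_2)$. For each of them, the source holds one update for more than $x$ slots after its arrival and sends nothing newer. These disjoint intervals each add at least $x^2/2$ to the total age at destination $1$. Thus $\rho d_1\geq x^2/(8\rho d_2)$. This gives $\rho^4\geq(c_1/c_2)/(8\cdot44^2)$, and $8\cdot44^2<12^4$.
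\end{Proof}

\textbf{Remark:} With unequal capacities, the ability to interleave several updates can thus be worth a polynomial factor. Feedback and coding across updates then add at most the factor in Theorem~\ref{thm:region}. We have not optimized the constants, and the exact region remains open. For independent erasures, Theorems~\ref{thm:region} and~\ref{thm:indep} bound the gain from above and show that it is unbounded, but they do not determine its order.

\end{document}
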